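# How Many Demonstrations Reveal an Unknown Target? The Exact Generic Count in Noise-Free Inverse Linear Quadratic Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many noise-free optimal trajectories determine the weights, up to scale, and the penalized part of the unknown target of a finite-horizon linear quadratic tracker. The plant is known and controllable, with $n$ states, $p$ independent inputs, and an invertible state matrix that is not a multiple of the identity. The state weight has rank $r$, large enough to permit observability, and the horizon is at least $3n-p$. For almost all such costs and initial states, the answer is exactly
$$M^*=\max\{1,\ \min(n,r+1)-p+1\}.$$
In particular, two trajectories suffice in every dimension when $r=p$, although the rank is not given to the observer. With fewer than $M^*$ trajectories, a cost with a different target explains the data exactly, whatever the horizon. The count rests on a necessary and sufficient condition, valid for regular costs and exciting data, on the unit-circle zeros of an augmented plant. Under the same generic conditions, a convex estimator attains the rate $T^{-1/2}$ from $M^*$ averages of $T$ noisy runs each. Under Gaussian noise, no estimator based on fewer averages is consistent.

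## 1 Introduction

Inverse optimal control (IOC), which goes back to Kalman [2], seeks the cost that makes an observed behavior optimal. Li, Yu, Fang and Chen [1] consider finite-horizon linear quadratic tracking (LQT) with unknown state weight $Q$, input weight $R$ and target $d$. Their method needs $n+1$ trajectories, or $n+1$ averages of noisy trajectories, which is enough to read off the feedback law at every instant.

Similar requirements appear throughout the finite-horizon literature. Even with $R$ and the target known, the guarantee of [3, Theorem 3.1] uses $n$ trajectories. So do [4] and the recent continuous-time theory for unknown dynamics [5]. Smaller data sets can be checked by rank tests [3, 6], but the tests do not predict how many trajectories will pass. Receding-horizon observations, treated in [7], give a different kind of data.

A tracking cost often penalizes only a few outputs, so that $Q$ is singular, as in the vehicle example of [1]. The constraint $Q\succeq0$ can then force uniqueness when the rank test fails. This was observed in [3, Proposition 3.2 and Example 1] through a numerical dual certificate, and was studied for a known feedback law in [8]. To our knowledge, the number of trajectories that is actually required has not been determined, even for positive definite $Q$.

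This paper determines that number. Its contributions are as follows.

(i) For regular costs and exciting data (Definition 1), all consistent costs are described. Necessary and sufficient conditions are obtained for the cost to be identifiable, and for a target to be shared by all consistent costs (Theorems 1 and 2).

(ii) For each plant described in the abstract, and almost all costs and initial states, $M^*$ trajectories are necessary and sufficient (Theorem 3). Necessity holds for every horizon. Sufficiency is proved for a horizon that exceeds the $2n$ of [1] by at most $n-p$.

(iii) In the same generic setting, $M^*$ averages of noisy runs suffice for the rate $T^{-1/2}$. Under Gaussian noise, they are necessary for consistency (Theorem 4).

Several ingredients are borrowed. The perturbation $S-A^\top SA$ with $SB=0$ is potential shaping [9], a known ambiguity for average costs [10] and for free terminal weights [5]. Product structure as an obstruction to IOC is due to [11]. The link between absence of zeros and uniqueness appears in spectral factorization [12], and recovery by positivity alone appears in compressed sensing [13]. The proofs use facial reduction [14], Rantzer's separation argument [15], eigenstructure assignment [16] and a standard tangent-cone estimate [17].

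*Notations:* $\mathbb S^n$ is the space of real symmetric matrices, and $x^{\mathsf H}$ is the conjugate transpose. Real subspaces are complexified when needed. Put
$$\Delta(S)=S-A^\top SA,\qquad \mathcal S(\mathcal U)=\{S\in\mathbb S^n:S\,\mathcal U=0\}.$$
A pair $(A,\mathcal U)$ is controllable if $(A,U)$ is controllable for a basis matrix $U$ of $\mathcal U$. By the PBH test, this means that no eigenvector of $A^\top$ annihilates $\mathcal U$. In that case the spaces $(zI-A)^{-1}\mathcal U$, with $z$ in any infinite set of non-eigenvalues, span the state space. "Almost every" refers to Lebesgue measure. The exceptional sets below are semialgebraic, so Fubini's theorem applies to them.

## 2 Problem Formulation

Consider the LQT problem
$$\min_{u}\ \sum_{k=0}^{K}(x_{k+1}-d)^\top Q(x_{k+1}-d)+u_k^\top Ru_k\quad\text{s.t.}\quad x_{k+1}=Ax_k+Bu_k,\tag{1}$$
where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^p$. Noise is introduced in Section 5. The following assumption is in force throughout.

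**Assumption 1.** $A$ is invertible, $B$ has rank $p$, and $(A,B)$ is controllable. Both matrices are known.

Let $\nu\le n-p+1$ be the least integer for which $[B\ AB\ \cdots\ A^{\nu-1}B]$ has rank $n$. Let $\gamma\le p$ be the largest geometric multiplicity of an eigenvalue of $A$.

A *cost* is a triplet $\theta=(Q,R,q)$ with $Q\succeq0$, $R\succ0$ and $q\in\operatorname{im}Q$. Its *targets* are the solutions of $Qd=-q$. A *demonstration* is an optimal trajectory of (1). It is extended by one unforced step, and $y:=x_{K+2}:=Ax_{K+1}$ is called its *end point*.

**Lemma 1.** *A trajectory of the plant is optimal for $\theta$ if and only if the costates*
$$\lambda_{K+2}=0,\qquad \lambda_k=Qx_k+q+A^\top\lambda_{k+1}\quad(1\le k\le K+1)\tag{2}$$
*satisfy*
$$Ru_k+B^\top\lambda_{k+1}=0\quad(0\le k\le K).\tag{3}$$
*In that case, with $G=BR^{-1}B^\top$, $\zeta_k=(x_k,\lambda_k)$ and $1\le k\le K+1$,*
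$$\zeta_k=H\zeta_{k+1}+(0,q),\qquad H=\begin{bmatrix}I&0\\Q&I\end{bmatrix}\begin{bmatrix}A^{-1}&0\\0&A^\top\end{bmatrix}\begin{bmatrix}I&G\\0&I\end{bmatrix}.\tag{4}$$
*Moreover, $H^\top JH=J$ for $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$, and $x_0\mapsto y$ is an affine bijection.*

*Proof.* Equation (3) says that the gradient of the strictly convex objective vanishes. Eliminating $u_k$ gives (4), and each factor of $H$ is symplectic. Starting from $\zeta_{K+2}=(y,0)$, equation (4) and $x_0=A^{-1}(x_1+G\lambda_1)$ express $x_0$ as an affine function of $y$. Every $x_0$ occurs, so this function is bijective. ∎

**Problem 1.** Given demonstrations $\{x_{k,i},u_{k,i}\}$, $i=1,\dots,M$, of an unknown cost $\theta$, find all *consistent* costs, that is, those for which all $M$ trajectories are optimal. Determine the least $M$ for which $\theta$ is *identifiable*, meaning that every consistent cost is a positive multiple of $\theta$.

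**Remark 1.** The competing costs may have state weights of any rank. Identifiability determines $d$ modulo $\ker Q$, which is the only part of $d$ that enters (1).

## 3 Identifiability analysis

For any $\hat\theta\in\mathbb S^n\times\mathbb S^p\times\mathbb R^n$, define costates $\hat\lambda_{k,i}$ along the data by (2). Let $Z\hat\theta$ collect the resulting left sides of (3). The map $Z$ is linear, and the consistent costs are the costs in $\ker Z$.

**Definition 1.** The cost $\theta$ is *regular* if

- (R1) $H$ has $2n$ distinct eigenvalues;
- (R2) $(Q,A)$ is observable;
- (R3) every matrix that commutes with $H$ and maps $\mathcal V=\{0\}\times\mathbb R^n$ into itself is a multiple of the identity.

The data are *exciting* if the vectors $(\zeta_{k,i},1)$, with $\nu<k\le K+2$ and $1\le i\le M$, span $\mathbb R^{2n+1}$.

The data enter the results through
$$\mathcal W=\operatorname{im}B+\operatorname{span}\{y_i-y_1\}_{i=2}^M,\qquad \theta_S=\big(\Delta(S),\ 0,\ -(I-A^\top)Sy_1\big).$$

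**Theorem 1.** *For every cost and every set of its demonstrations,*
$$\ker Z\supseteq\{\alpha\theta+\theta_S:\ \alpha\in\mathbb R,\ S\in\mathcal S(\mathcal W)\}.\tag{5}$$
*Equality holds if the cost is regular and the data are exciting.*

*Proof.* Let $S\in\mathcal S(\mathcal W)$. Then $Sx_{k+1}=SAx_k$ and $S(y_i-y_1)=0$, so the costates of $\theta_S$ are $S(x_{k,i}-y_1)$. These are annihilated by $B^\top$, which proves (5).

Conversely, let $\hat\theta\in\ker Z$. After adding a multiple of $\theta$, it may be assumed that $\hat R$ is invertible. Then $(x_k,\hat\lambda_k)$ obeys (4) with a symplectic matrix $\hat H$ and with $\hat q$. Also,
$$B^\top\hat\lambda_k=\hat RR^{-1}B^\top\lambda_k\qquad(1\le k\le K+2).\tag{6}$$
For $0\le j<\nu\le k$, equation (2) gives
$$\hat\lambda_{k-j}=(A^\top)^j\hat\lambda_k+\sum_{l=1}^j(A^\top)^{j-l}(\hat Qx_{k-l}+\hat q).$$
By (4) and (6), $B^\top(A^\top)^j\hat\lambda_k$ is therefore an affine function of $\zeta_k$, and this function depends on neither $k$ nor the demonstration. By the definition of $\nu$, there are square matrices $S,V$ and a vector $t$ such that, on every demonstration,
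$$\hat\lambda_k=Sx_k+V\lambda_k+t\qquad(\nu\le k\le K+2).\tag{7}$$

Put $N=\left[\begin{smallmatrix}I&0\\S&V\end{smallmatrix}\right]$. Substitute (7) into (6) and into the recursion for $(x_k,\hat\lambda_k)$. Excitation allows coefficients to be compared, which gives
$$B^\top S=0,\qquad B^\top V=\hat RR^{-1}B^\top,\qquad NH=\hat HN.$$
Since $H$ and $\hat H$ are symplectic, $H$ preserves both $J$ and $N^\top JN$. Hence it commutes with
$$J^{-1}N^\top JN=\begin{bmatrix}V^\top&0\\S-S^\top&V\end{bmatrix}.$$
This matrix preserves $\mathcal V$. By (R3), $V=\alpha I$ and $S=S^\top$. Consequently $SB=0$ and $\hat R=\alpha R$.

Substituting (7) into (2) now yields
$$(\alpha Q+\Delta(S)-\hat Q)x_k+\alpha q+(I-A^\top)t-\hat q=0\qquad(\nu\le k\le K+1).$$
By excitation and the invertibility of (4), the vectors $(x_{k,i},1)$ in this range span $\mathbb R^{n+1}$. Thus $\hat Q=\alpha Q+\Delta(S)$ and $\hat q=\alpha q+(I-A^\top)t$. Finally, (7) at $k=K+2$ reads $t=-Sy_i$ for every $i$. Therefore $S\in\mathcal S(\mathcal W)$ and $\hat\theta=\alpha\theta+\theta_S$. ∎

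**Remark 2.** The noncommutation condition of [1, Theorem 1] cannot replace (R3). It is inherited by the direct sum of two problems, whose costs can be rescaled separately. No result of [1] is used here.

A single demonstration is normally enough for excitation.

**Lemma 2.** *If (R1) and (R2) hold and $K\ge2n+\nu-1$, then the demonstration from almost every initial state is exciting.*

*Proof.* The eigenvalue $1$ of a symplectic matrix has even multiplicity, so (R1) excludes it. Hence (4) has a fixed point $\bar\zeta$. Put $e=(y,0)-\bar\zeta$, so that $\zeta_{K+2-j}-\bar\zeta=H^je$.

The matrix $\operatorname{diag}(H,1)$ has distinct eigenvalues. The vectors $(H^je,1)$, $0\le j\le2n$, therefore span $\mathbb R^{2n+1}$ unless a left eigenvector $(a^\top,b^\top)$ of $H$ annihilates $e$. If $a=0$, then (4) gives $Qb=0$ and makes $b$ an eigenvector of $A$, contrary to (R2). So $a\ne0$, and the exceptional $y$ lie in finitely many proper affine subspaces. Lemma 1 transfers this to $x_0$. ∎

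It remains to decide which elements of (5) are costs. For a subspace $\mathcal U$, let
$$\mathcal K_z(\mathcal U)=\{x\in\mathbb C^n:(zI-A)x\in\mathcal U\}.$$
Call $x$ *silent* for $\mathcal U$ if $Qx=0$ and $x\in\mathcal K_z(\mathcal U)$ for some $|z|=1$. Then $z^kx$ is an oscillation that inputs from $\mathcal U$ can sustain and that $Q$ does not see.

**Lemma 3.** *Let $(A,\mathcal U)$ be controllable, with $A$ possibly singular. If $S\in\mathcal S(\mathcal U)$ and $Q+\Delta(S)\succeq0$, then $S$ annihilates every silent vector. In particular, $S\in\mathcal S(\mathcal U)$ and $\Delta(S)\succeq0$ imply $S=0$.*

*Proof.* For silent $x$ one has $SAx=zSx$, so
$$x^{\mathsf H}(Q+\Delta(S))x=(1-|z|^2)\,x^{\mathsf H}Sx=0.$$
Semidefiniteness gives $\Delta(S)x=0$, that is, $Sx=zA^\top Sx$. Since $Sx$ annihilates $\mathcal U$, the PBH test forces $Sx=0$. When $Q=0$, the silent vectors span $\mathbb C^n$. ∎

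Starting from $\mathcal W$, repeatedly adjoin the real and imaginary parts of all vectors that are silent for the current subspace. The process stops after at most $n$ rounds, at a subspace $\mathcal W_\infty$ that contains its own silent vectors.

**Theorem 2.** *Let $c=n-\dim\mathcal W_\infty$. If $c>0$, then $\theta$ is not identifiable. If $\theta$ is regular and the data are exciting, then:*

*(a) the consistent costs, modulo scale, form a set of dimension $c(c+1)/2$, and $\theta$ is identifiable if and only if $\mathcal W_\infty=\mathbb R^n$;*

*(b) a target $d$ of $\theta$ is a target of every consistent cost if and only if both $d$ and $Ad$ lie in $y_1+\mathcal W_\infty$.*

*Proof.* Let $\mathcal A$ be the set of $S\in\mathcal S(\mathcal W)$ for which $\theta+\theta_S$ is a cost. Repeated use of Lemma 3 gives $\mathcal A\subseteq\mathcal S(\mathcal W_\infty)$. The same lemma shows that $S\mapsto\theta_S$ is injective. By Theorem 1, the first assertion and (a) follow once $\mathcal A$ is shown to have nonempty interior in $\mathcal S(\mathcal W_\infty)$.

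Put
$$\mathcal N=\ker Q\cap\mathcal W_\infty\cap A^{-1}\mathcal W_\infty,\qquad \mathcal N'=\ker Q\cap\mathcal N^\perp.$$
The key claim is that $\Delta(S_0)$ is positive definite on $\mathcal N'$ for some $S_0\in\mathcal S(\mathcal W_\infty)$.

Suppose otherwise. Separation from the positive definite cone gives a nonzero matrix $Y$ of full column rank, with columns in $\mathcal N'$, such that $\operatorname{tr}(Y^\top\Delta(S)Y)=0$ for all $S\in\mathcal S(\mathcal W_\infty)$. If $\Pi$ is the orthogonal projector onto $\mathcal W_\infty^\perp$, this says
$$(\Pi Y)(\Pi Y)^\top=(\Pi AY)(\Pi AY)^\top.$$
Hence $\Pi AY=\Pi YO$ for an orthogonal matrix $O$. Take an eigenvector $v$ with $Ov=zv$. Then $x=Yv\ne0$ is silent for $\mathcal W_\infty$. It follows that $x\in\mathcal W_\infty$, and then that $Ax\in\mathcal W_\infty$. So $x\in\mathcal N\cap\mathcal N'=\{0\}$, a contradiction.

The space $\mathcal N$ is annihilated by $Q$ and by every $\Delta(S)$ with $S\in\mathcal S(\mathcal W_\infty)$. For small $\epsilon>0$, a Schur complement shows that $Q+\epsilon\Delta(S_0)$ is positive definite on $\mathcal N^\perp$. Thus, for all $S\in\mathcal S(\mathcal W_\infty)$ near $\epsilon S_0$,
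$$Q+\Delta(S)\succeq0,\qquad\ker(Q+\Delta(S))=\mathcal N.\tag{8}$$
The vector $q-(I-A^\top)Sy_1$ is orthogonal to $\mathcal N$, so it lies in the range of $Q+\Delta(S)$. All these $S$ therefore belong to $\mathcal A$.

For (b), $d$ is a target of $\theta+\theta_S$ exactly when
$$S(d-y_1)=A^\top S(Ad-y_1).$$
This condition is linear in $S$, so it holds on $\mathcal A$ if and only if it holds on $\mathcal S(\mathcal W_\infty)$. Sufficiency is now clear. For necessity, take $S=vv^\top$ with $0\ne v\perp\mathcal W_\infty$. By the PBH test, $v$ and $A^\top v$ are independent. Hence $v^\top(d-y_1)=v^\top(Ad-y_1)=0$. ∎

## 4 Minimal number of demonstrations

In Theorem 2, each demonstration after the first acts as an additional input of the plant. The threshold is reached when the inputs outnumber the tracked outputs or fill the state space.

Write $Q=C^\top C$ with $C\in\mathbb R^{r\times n}$. Observability requires $r\ge\gamma$. The condition $\gamma<n$ says that $A$ is not a multiple of the identity.

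**Lemma 4.** *If $\gamma<n$ and $\gamma\le r\le n$, then the cost is regular for almost every $C$ and $R\succ0$.*

*Proof.* Almost every $C$ is injective on each eigenspace of $A$, which gives (R2). Conditions (R1) and (R3) are Zariski open in $(Q,G)$, since they are expressed by a discriminant and by the rank of a linear system. It is therefore enough to satisfy them at one point $Q=C^\top C$, $G=B\Lambda B^\top$, where $\Lambda\in\mathbb S^p$ may be singular.

For almost every $E\in\mathbb R^{p\times\gamma}$, the matrix $BE$ has rank $\gamma$, and $(A,BE)$ is controllable by the PBH test. After replacing $B$ by $BE$, it may be assumed that $p<n$ and $p\le r$.

*Step 1: an example with indefinite weights.* Choose real $z_j$ and $a_j\in\mathbb R^p$, $1\le j\le n$, and put $v_j=(z_jI-A)^{-1}Ba_j$. Vectors of this form span $\mathbb R^n$. A generic choice therefore has the following properties:

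- the $z_j$ are distinct and nonzero, and $z_iz_j\ne1$ for all $i,j$;
- the $v_j$ form a basis;
- any $n-p$ of the $v_j$ are independent modulo $\operatorname{im}B$.

Define $F$ by $Fv_j=a_j$. Then $A_F=A+BF$ satisfies $A_Fv_j=z_jv_j$.

Every real square matrix is similar to its transpose through an invertible real symmetric matrix [18]. Hence there is an invertible $W\in\mathbb S^p$ for which $WFA^{-1}B$ is symmetric. This symmetry allows $X\in\mathbb S^n$ to be chosen with $B^\top X=-WFA^{-1}$. Put
$$R=W-B^\top XB=W(I+FA^{-1}B),\qquad Q=\Delta(X)+F^\top WF.$$
The matrix $R$ is invertible because $A_F$ is. With $q=0$ and $\mu_k=\lambda_k-Xx_k$, the recursion in (2) and equation (3) become
$$\mu_k=A_F^\top\mu_{k+1},\qquad u_k=Fx_k-W^{-1}B^\top\mu_{k+1}.$$
Thus $H$ is similar, by a map preserving $\mathcal V$, to
$$H'=\begin{bmatrix}A_F^{-1}&A_F^{-1}G'\\0&A_F^\top\end{bmatrix},\qquad G'=BW^{-1}B^\top.$$
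Its eigenvalues $z_j^{\pm1}$ are distinct, which gives (R1).

Let $\Xi$ commute with $H'$ and preserve $\mathcal V$. It is a polynomial in $H'$, so it also preserves $\mathbb R^n\times\{0\}$. Hence $\Xi=\operatorname{diag}(\Xi_1,\Xi_2)$, where $\Xi_1$ commutes with $A_F$, $\Xi_2$ commutes with $A_F^\top$, and $\Xi_1G'=G'\Xi_2$.

The last identity shows that $\Xi_1$ preserves $\operatorname{im}B$. The induced map on $\mathbb R^n/\operatorname{im}B$ has the classes of all the $v_j$ as eigenvectors. Any $n-p+1$ of these classes are minimally dependent, so they share their eigenvalue. Thus $\Xi_1=\alpha I$. Then $B^\top(A_F^\top)^j(\Xi_2-\alpha I)=0$ for all $j$, and controllability gives $\Xi_2=\alpha I$. This proves (R3).

*Step 2: reduction of the rank.* By Step 1 and Zariski openness, (R1) and (R3) hold for some $Q\succ0$ and $R\succ0$. For $X\succ0$, let $\rho(X)=XB(B^\top XB)^{-1}B^\top X$, and iterate
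$$X_0=Q,\qquad X_{j+1}=Q+A^\top(X_j-\rho(X_j))A.$$
The number $x_0^\top X_jx_0$ is the minimum of $\sum_{k=0}^jx_k^\top Qx_k$ over all inputs. The sequence is therefore nondecreasing, and it is bounded by controllability. Let $X$ be its limit and put $S=\rho(X)-X$.

Then $SB=0$, and $Q+\Delta(S)=\rho(X)$ is positive semidefinite of rank $p\le r$. Replacing $Q$ by $Q+\Delta(S)$ conjugates $H$ by $(x,\lambda)\mapsto(x,\lambda+Sx)$. This preserves (R1) and (R3). ∎

**Theorem 3.** *Let $\gamma<n$ and $\gamma\le r\le n$, and put*
$$M^*=\max\{1,\ \min(n,r+1)-p+1\}.$$
*The following hold for almost every $(C,R,d,x_{0,1},\dots,x_{0,M})$.*

*(a) If $M\ge M^*$ and $K\ge2n+\nu-1$, then $\theta$ is identifiable. Moreover, equality holds in (5), and*
$$S\in\mathcal S(\mathcal W),\quad \Delta(S)\succeq0\text{ on }\ker Q\quad\Longrightarrow\quad S=0.\tag{9}$$

*(b) If $M<M^*$, then for every $K$ there is a consistent cost with $\hat R=R$ and $\hat Q\succ0$ whose target satisfies $C\hat d\ne Cd$.*

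*Proof.* By Lemma 1, the end points $y_i$ may replace the initial states as free variables. Fix them so that $w:=\dim\mathcal W=\min(n,p+M-1)$, which holds for almost every choice. Then $\mathcal W$ does not depend on $(C,R,d)$, and $M\ge M^*$ means that $w=n$ or $w>r$. By the PBH test, $\mathcal K_z=\mathcal K_z(\mathcal W)$ has dimension $w$ for every $z\in\mathbb C$.

(a) Equality in (5) follows from Theorem 1 and Lemmas 2 and 4. Together with (9), it gives identifiability. If $w=n$, then (9) is trivial, so let $r<w<n$.

For fixed $z$, the complex matrices $C$ with $C\mathcal K_z\ne\mathbb C^r$ form a variety of codimension $w-r+1\ge2$. Their union over $z$ lies in a proper algebraic subset. Hence almost every real $C$ satisfies
$$C\mathcal W=\mathbb R^r,\qquad\dim(\mathcal K_z\cap\ker C)=w-r\quad\text{for all }z\in\mathbb C.$$

Since $\ker C+\mathcal W=\mathbb R^n$, there is a projector $\Pi$ onto $\ker C$ along a subspace of $\mathcal W$. Put $A_0=\Pi A|_{\ker C}$ and $\mathcal W_0=\mathcal W\cap\ker C$. The map
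$$zI-A_0:\ \ker C\to\ker C/\mathcal W_0$$
goes from dimension $n-r$ to dimension $n-w$, and its kernel is $\mathcal K_z\cap\ker C$. It is therefore onto for every $z$, so $(A_0,\mathcal W_0)$ is controllable.

For $S\in\mathcal S(\mathcal W)$ and $x\in\ker C$,
$$x^\top\Delta(S)x=x^\top Sx-(A_0x)^\top S(A_0x).$$
If this form is nonnegative, Lemma 3 applied to $(A_0,\mathcal W_0)$ shows that the quadratic form of $S$ vanishes on $\ker C$. Since $S\mathcal W=0$ and $\ker C+\mathcal W=\mathbb R^n$, it follows that $S=0$.

(b) Now $w\le r$ and $w<n$. It is first shown that almost every $C$ admits no nonzero silent vector. The pairs $(z,\mathbb Cx)$ with $|z|=1$ and $0\ne x\in\mathcal K_z$ form a set of real dimension $2w-1$. There are two cases.

- If $\operatorname{Re}x$ and $\operatorname{Im}x$ are independent, then $Cx=0$ imposes $2r>2w-1$ independent real conditions on $C$. Such vectors are silent only for a null set of $C$.
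- Otherwise $x$ can be taken real. If $z$ is not real, then $x,Ax\in\mathcal W$, so $x\in\mathcal K_1$. Thus $x\in\mathcal K_1\cup\mathcal K_{-1}$ in any case. Almost every $C$ is injective on these two spaces of dimension $w\le r$.

Fix such a $C$. Then $\mathcal W_\infty=\mathcal W\ne\mathbb R^n$ and $\mathcal N=\{0\}$. By (8), there is a nonzero $S\in\mathcal S(\mathcal W)$, independent of $d$, with $\hat Q=Q+\Delta(S)\succ0$. The cost $\theta+\theta_S$ is consistent, and its target solves
$$\hat Q\hat d=Qd+(I-A^\top)Sy_1.$$
If $C\hat d=Cd$, then
$$\Delta(S)d\in(I-A^\top)Sy_1+\Delta(S)\ker C.$$
Suppose that this affine condition holds for a set of $d$ of positive measure. Then $\operatorname{im}\Delta(S)=\Delta(S)\ker C$, so $\mathbb R^n=\ker C+\ker\Delta(S)$. As $\Delta(S)$ is positive definite on $\ker C$, this gives $\Delta(S)\succeq0$. Lemma 3 then forces $S=0$, a contradiction. ∎

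**Corollary 1.** *Under the assumptions on $\gamma$ and $r$ in Theorem 3, let $K\ge2n+\nu-1$, and let the target be known to be the origin. For almost all weights and initial states, the least number of demonstrations that determines $(Q,R)$ up to scale is $\max\{1,M^*-1\}$.*

*Proof.* The zero trajectory is optimal for every cost with $q=0$, so it can be added as the first demonstration. Then $y_1=0$, the linear term of every $\theta_S$ vanishes, and $w=\min(n,p+M)$. The proof of (a) and the construction of $S$ in (b) apply unchanged. ∎

**Remark 3.** Generically, an unknown target thus costs at most one extra demonstration. Corollary 1 also accounts for Example 1 of [3], where $n=3$, $p=1$, and $Q$ has rank one up to rounding. There, one trajectory leaves a line of symmetric solutions and a single semidefinite one, as $w=2$ predicts.

**Remark 4.** The assumption $\gamma<n$ is necessary when $n\ge2$. If $A$ is scalar, then $p=n$, and simultaneous diagonalization splits (1) into scalar problems that can be rescaled separately.

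The common target is also essential. If each demonstration has its own unknown target, then (5) applies to each one with the same $S\in\mathcal S(\operatorname{im}B)$. When $M^*\ge2$, no number of such demonstrations identifies generic weights.

## 5 Identification algorithm

### 5.1 Convex reformulation

Let the optimal feedback law now act on $x_{k+1}=Ax_k+Bu_k+w_k$, and let the states and inputs be observed with additive noise. The data consist of $M$ batches of $T$ runs. All runs are independent, and those in batch $i$ are identically distributed with mean initial state $x_{0,i}$. The noises have zero mean. All second moments are finite, and none needs to be known.

As in [1], the runs are averaged. Since the feedback law is affine, the mean of batch $i$ is the noise-free demonstration from $x_{0,i}$. Below, $Z$ refers to these mean demonstrations, and $\theta$ is scaled so that $\operatorname{tr}R=1$.

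**Algorithm 1.**

1. Average each batch, and form $\tilde Z$ from the averages in the same way as $Z$.
2. Compute a minimizer $\tilde\theta$ of $\|\tilde Z\hat\theta\|$ subject to $\hat Q\succeq0$ and $\operatorname{tr}\hat R=1$.
3. Obtain $\check Q$ from $\tilde Q$ by setting its eigenvalues below $T^{-1/4}$ to zero. Put $\tilde d=-\check Q^\dagger\tilde q$.

### 5.2 Error analysis

**Theorem 4.** *(a) Suppose that the conclusion of Theorem 3(a) holds for the mean demonstrations. There is $\sigma>0$, independent of $T$, such that whenever $\varepsilon=\|\tilde Z-Z\|<\sigma$, a minimizer exists and every minimizer satisfies*
$$\frac{\|\tilde\theta-\theta\|}{\|\theta\|}\le\frac{2\varepsilon}{\sigma-\varepsilon}.$$
*Consequently, $\tilde\theta-\theta$ and $\tilde d-Q^\dagger Qd$ are $\mathcal O(T^{-1/2})$ in probability.*

*(b) Suppose instead that the conclusion of Theorem 3(b) holds. Let the initial states and noises be independent Gaussian vectors, with nonsingular observation noise covariance. Then no estimator based on the batch averages is consistent for the target, modulo the kernel of the state weight, under both $\theta$ and the competing cost.*

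*Proof.* (a) Let $\mathcal T$ be the closed cone of triplets $h=(h_Q,h_R,h_q)$ with $h_Q\succeq0$ on $\ker Q$ and $\operatorname{tr}h_R=0$. If $h=\alpha\theta+\theta_S\in\mathcal T\cap\ker Z$, then the trace gives $\alpha=0$ and (9) gives $S=0$. By compactness,
$$\sigma=\min\{\|Zh\|:h\in\mathcal T,\ \|h\|=1\}>0.$$
Every feasible point has the form $\theta+h$ with $h\in\mathcal T$, and
$$\|\tilde Z(\theta+h)\|\ge(\sigma-\varepsilon)\|h\|-\varepsilon\|\theta\|.$$
The objective is therefore coercive on the closed feasible set. Its value at $\theta$ is at most $\varepsilon\|\theta\|$, which proves the bound.

Since $\tilde Z$ is affine in the averages, $\mathbb E\varepsilon^2=\mathcal O(1/T)$. With probability tending to one, Step 3 keeps exactly $r$ eigenvalues. The pseudoinverse of the rank-$r$ truncation is smooth near $Q$, which gives the rate for $\tilde d$.

(b) Under either cost, the vector of averages is Gaussian with the same mean. Its covariances are $\Sigma/T$ and $\hat\Sigma/T$ for fixed positive definite matrices $\Sigma,\hat\Sigma$. After centering and multiplying by $\sqrt T$, the two laws do not depend on $T$. Their total variation distance is thus a constant smaller than one.

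The point $\hat d$ has positive distance from $d+\ker Q$. An estimator consistent under both costs would therefore distinguish the laws with error tending to zero, which is impossible. ∎

**Remark 5.** If all runs are identically distributed, the batches have the same mean and count as one demonstration. For $p<n$ and $r\ge p$, part (b) then applies generically, however many batches are formed. The consistency analysis of [1, Theorem 2] keeps a full-rank noise-free data matrix fixed as $T$ grows, so it does not cover this sampling scheme. The obstruction in (b) concerns only the averages, and not the individual runs.

## 6 Vehicle-on-a-lever example

The linearized vehicle of [1] has $n=4$ and $p=2$. In modal coordinates, its two positions obey
$$\ddot\eta_1=\omega^2\eta_1+u_1,\qquad\ddot\eta_2=-\omega^2\eta_2+u_2.$$
The parameter ranges and the sampling period $\tau$ used there give $0<\omega\tau<1$. The method of [1] needs five trajectories. For a generic weight of rank two, Theorem 3 gives $M^*=2$ when $K\ge9$.

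The weight in [1] is not generic, since it penalizes only the positions, through a matrix $Q_0\succ0$. Theorem 2 covers this case, and the answer depends on the discretization.

*Forward Euler: at least three demonstrations are needed.* Here $\ker Q=\operatorname{im}B$ is the velocity space. Every silent vector already lies in $\mathcal W$, so $\dim\mathcal W_\infty\le M+1$. No data set with $M\le2$ identifies the cost.

*Zero-order hold: one demonstration generically suffices.* The two transfer functions are proportional to $(z+1)/(z^2-2c_jz+1)$, with $c_1=\cosh\omega\tau$ and $c_2=\cos\omega\tau$. In suitable coordinates, with $\Gamma=\operatorname{diag}(c_1,c_2)$,
$$A=\begin{bmatrix}0&I\\-I&2\Gamma\end{bmatrix},\qquad B=\begin{bmatrix}0\\I\end{bmatrix},\qquad\eta=[I\ \ I]\,x.$$
Every $x=(v,-v)\in\ker Q$ is silent at $z=-1$. Hence $\mathcal W_\infty\supseteq\ker Q+\operatorname{im}B=\mathbb R^4$.

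It remains to check regularity. Condition (R2) holds because the realization is minimal. Conditions (R1) and (R3) need only be verified at one pair $(Q_0,R)$. Take $R=I$, and let $Q_0$ have small positive diagonal entries and a much smaller nonzero off-diagonal entry.

Put $s=z+2+z^{-1}$ and $D=2I+2\Gamma$. Eliminating the costates shows that $x_k=z^k(\xi,z\xi)$ is a mode of the homogeneous part of (4) when
$$\Phi(s)\xi=0,\qquad\Phi(s)=sQ_0+(sI-D)^2.$$
For the chosen $Q_0$, $\det\Phi$ has four distinct nonreal roots, by continuity from the diagonal case. They give eight distinct values of $z$, which proves (R1).

The four null vectors $\xi_j$ are pairwise independent. Indeed, if $\xi$ belonged to two roots $s\ne s'$, then subtracting $\Phi(s')\xi/s'$ from $\Phi(s)\xi/s$ would give $D^2\xi=ss'\xi$. So $\xi$ would lie on a coordinate axis, which the off-diagonal entry of $Q_0$ excludes.

A matrix $\Xi$ as in (R3) induces a map on the states that has all eight vectors $(1,z)\otimes\xi_j$ as eigenvectors. This map preserves the four planes $\mathbb C^2\otimes\xi_j$, so it has the form $\Xi_0\otimes I$. The $2\times2$ matrix $\Xi_0$ has eight distinct eigendirections and is therefore scalar. All eigenvalues of the diagonalizable matrix $\Xi$ thus coincide, which proves (R3).

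By Lemma 2 and Theorem 2, one demonstration with $K\ge9$ identifies the cost and the target position, for almost all $(Q_0,R)$ and initial states.

## 7 Conclusions

The number of noise-free demonstrations needed in inverse LQT with an unknown target has been determined for generic costs of each rank $r\ge\gamma$, on every plant that satisfies Assumption 1 and has a non-scalar state matrix. Differences of end points act as additional inputs, and positivity removes the remaining ambiguity once the inputs outnumber the tracked outputs. The same number governs estimation from averaged noisy data.

Two questions remain open. The sufficient horizon $2n+\nu-1$ is not claimed to be the shortest. Also, costs whose matrix $H$ has repeated eigenvalues, such as isotropic formation costs for identical agents, are covered only by the necessary condition in Theorem 2.
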